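# BANDED ABSOLUTE VALUES OF BLOCK TRIDIAGONAL MATRICES: EXACT EIGENVALUE CLUSTERING AT THE BEST WORST-CASE APPROXIMATION RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AINV$\mathcal K$ preconditioners for symmetric indefinite systems replace a tridiagonal matrix $T$ by a banded positive definite matrix $P$ such that all eigenvalues of $P^{-1}T$ are $\pm1$. We ask how close such a $P$ can be to $|T|=(T^2)^{1/2}$ when a wider band is allowed. Let $T$ be real symmetric and block tridiagonal, with off-diagonal blocks of norm at most $\beta$ and no eigenvalue in $(-\mu,\mu)$, where $0<\mu\le\beta$. We prove that for every $r\ge84$ there is such a $P$ with block bandwidth $r$ and $\|P-|T|\|\le C(\beta/r)e^{-cr\mu/\beta}$. The constants do not depend on the order, the block sizes, or the diagonal blocks. Up to the values of $C$ and $c$, this is the best worst-case bound even for banded matrices subject to no spectral constraint. For periodic tridiagonal matrices the analogous statement fails. The proof uses the real form of Lin's theorem on almost commuting matrices and does not give explicit constants.

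**Key words.** symmetric indefinite linear systems, absolute value preconditioning, band matrices, Lanczos process, almost commuting matrices

**AMS subject classifications.** 65F08, 15A23, 15A60, 41A25

## 1. Introduction

Let

$$Ax=b \tag{1.1}$$

be a linear system with a symmetric indefinite matrix. The standard Lanczos-based solvers for (1.1) require a positive definite preconditioner, so the ideal preconditioned spectrum consists of the two points $\pm1$.

Al-Baali, Caliciotti, Fasano, and Roma [1] build their AINV$\mathcal K$ preconditioners around this goal. They factorize the tridiagonal matrix produced by $h$ Lanczos steps as $T_h=L_hB_hL_h^T$, with pivots of order one or two, and form

$$P_h=L_h|B_h|L_h^T. \tag{1.2}$$

This device goes back to Gill, Murray, Ponceleón, and Saunders [9]. In [1] the matrix (1.2) is written $|T_h|$, whereas we reserve that symbol for $(T_h^2)^{1/2}$. The matrix $P_h$ is banded, and the eigenvalues of $P_h^{-1}T_h$ are exactly $\pm1$.

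We call $P$ *an absolute value* of a nonsingular symmetric matrix $T$ if

$$P\succ0,\qquad (P^{-1}T)^2=I. \tag{1.3}$$

These matrices are the minimal upper bounds of $T$ and $-T$ in the Löwner order [18]. The *spectral* absolute value $|T|$ has the smallest condition number among them, and it is the model for the preconditioners of Vecharynski and Knyazev [19]. However, it is generally dense. The banded matrix (1.2) can be far from it: $\kappa(P_h)$ can equal $\kappa(T_h)^2$, and $\|P_h\|/\|T_h\|$ can be arbitrarily large (Example 2.3). This suggests the following question.

*How well can $|T|$ be approximated by matrices of bandwidth $r$ that satisfy (1.3) exactly?*

Without the constraint (1.3), polynomial approximation gives an error $O(\|T\|/r)$, and an exponentially small error when the spectrum stays away from zero (cf. [2]). Polynomial approximants are used for preconditioning in [19], and sparse factors that move the eigenvalues toward $\pm1$ are computed by optimization in [4]. Neither approach preserves (1.3). Exact factorizations that respect a band are studied in [5, 8, 13], but they do not aim at $|T|$. We know of no earlier bound for the constrained problem that tends to zero with growing $r$, uniformly in the order of $T$.

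We answer the question for real symmetric block tridiagonal matrices, which include all symmetric band matrices and the output of the block Lanczos process. Suppose that the off-diagonal blocks have norm at most $\beta$ and that $|T|\succeq\mu I$, where $0<\mu\le\beta$. We prove the following.

- For $r\ge84$, some absolute value of block bandwidth $r$ is within $C(\beta/r)e^{-cr\mu/\beta}$ of $|T|$, where $C$ and $c$ are absolute constants (Theorem 5.3).
- For suitable tridiagonal $T$, no matrix of bandwidth $r$ is closer to $|T|$ than $(\beta/30r)e^{-3r\mu/\beta}$ (Proposition 5.4).
- For nearly singular *periodic* tridiagonal matrices, absolute values of a fixed cyclic bandwidth need not even be bounded (Proposition 5.5).

Thus, in the block tridiagonal case, exact clustering affects only the constants in the worst-case rate. By the last item, this does not follow from a general principle of correcting a good approximant. Our main result is an existence theorem. We propose no algorithm and report no numerical experiments.

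Section 2 collects preliminaries. Section 3 reduces the problem to weakly coupled blocks, and section 4 separates the positive and negative parts by a banded orthogonal transformation. The main theorem and the lower bounds are in section 5. Section 6 returns to the AINV$\mathcal K$ class.

We write $\|\cdot\|$ for the spectral norm, $\kappa(\cdot)$ for the condition number, and $[Y,Z]=YZ-ZY$. The spectral projector of a symmetric $Y$ for the eigenvalues below $a$ is $\mathbf 1(Y<a)$, and similarly for other inequalities. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Constants with a subscript are fixed.

## 2. Preliminaries

Fix an orthogonal decomposition $\mathbb R^n=H_1\oplus\cdots\oplus H_N$ into *blocks* of arbitrary dimensions, possibly zero. A matrix has *bandwidth* $r$ if its $(i,j)$ block vanishes whenever $|i-j|>r$. A matrix defined on some of the blocks is extended by zero.

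For a symmetric block tridiagonal $T$, we write $T_{jj}$ for the diagonal blocks and $E_j=T_{j+1,j}$ for the subdiagonal ones. We say that $T$ has *coupling at most* $\beta$ if $\|E_j\|\le\beta$ for all $j$. In that case, for any scalars $t_j$,

$$\big\|[T,\operatorname{blkdiag}\{t_jI\}]\big\|\le2\beta\max_j|t_{j+1}-t_j|. \tag{2.1}$$

### 2.1. Absolute values and local splittings

Let $T$ be symmetric and nonsingular. A *factorization of width $r$* is an identity

$$T=FJF^T,$$

where $F$ is square, $J$ is diagonal with entries $\pm1$, and each column of $F$ is supported on $r+1$ consecutive blocks. Then $P=FF^T$ has bandwidth $r$. It is an absolute value of $T$, because $P^{-1}T=F^{-T}JF^T$.

For any absolute value $P$, the matrix $P^{-1/2}TP^{-1/2}$ is orthogonal. Hence

$$P\succeq\pm T,\qquad P=TP^{-1}T,\qquad \|P\|\ge\|T\|,\qquad \|P^{-1}\|\ge\|T^{-1}\|. \tag{2.2}$$

LEMMA 2.1. *Let $T=\sum_jK_j$ be nonsingular, where each $K_j$ is symmetric and supported on $r+1$ consecutive blocks, and $\sum_j\operatorname{rank}K_j\le n$. If $N_j\succeq\pm K_j$ for all $j$, then $T$ has a factorization of width $r$ with $FF^T\preceq\sum_jN_j$.*

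*Proof.* The hypothesis gives $N_j\succeq0$ and $\ker N_j\subseteq\ker K_j$. Hence $K_j=N_j^{1/2}Y_jN_j^{1/2}$, where $Y_j$ is symmetric, $\|Y_j\|\le1$, and $\operatorname{rank}Y_j=\operatorname{rank}K_j$. Let $F_j$ have the columns $|\lambda|^{1/2}N_j^{1/2}v$, where $(\lambda,v)$ runs over orthonormal eigenpairs of $Y_j$ with $\lambda\ne0$. Then $K_j=F_jJ_jF_j^T$ with a diagonal sign matrix $J_j$, and $F_jF_j^T\preceq N_j$.

Since $F_j$ has $\operatorname{rank}K_j$ columns, its range is that of $K_j$. The matrix $F=[F_1\ F_2\ \cdots]$ has at most $n$ columns, and it has exactly $n$ because $T$ is nonsingular. ∎

The next lemma shows that an upper bound on $P$ is all we need.

LEMMA 2.2. *Let $|T|\succeq\mu I\succ0$, and let $P$ be an absolute value of $T$ with $P\preceq|T|+\eta I$, where $\eta\ge0$. Then*

$$\|P-|T|\|\le\eta,\qquad (1+\eta/\mu)^{-1}|T|\preceq P\preceq(1+\eta/\mu)|T|.$$

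*Proof.* Put $G=|T|+\eta I-P\succeq0$. Since $P\succeq\pm T$, the compressions of $G$ to the positive and to the negative spectral subspace of $T$ are at most $\eta I$. A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal part. Thus $0\preceq G\preceq2\eta I$, which gives the norm bound.

The relative upper bound is immediate. Inverting it and using $P=TP^{-1}T$ gives the lower bound. ∎

*Example* 2.3. Let $T_h$ be tridiagonal of even order, with zero diagonal and positive off-diagonal entries $a,a',a,\dots,a$. Without interchanges, all pivots must have order two, and $|B_h|=aI$. Let $G$ be lower bidiagonal, with diagonal entries $a$ and subdiagonal entries $a'$. Listing the odd indices first, we obtain

$$T_h=\begin{bmatrix}0&G\\G^T&0\end{bmatrix},\qquad P_h=\begin{bmatrix}a^{-1}GG^T&0\\0&aI\end{bmatrix}.$$

Since $a$ lies between the extreme singular values of $G$, we have $\kappa(P_h)=\kappa(T_h)^2$ and $\|P_h\|=\|T_h\|^2/a$.

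### 2.2. Almost commuting matrices

We use two standard consequences of the bound for Sylvester's equation [3, Chapter VII]. For symmetric $Y,Y'$ and $g>0$,

$$\|\mathbf 1(Y\ge a+g)\,\mathbf 1(Y'\le a)\|\le\|Y-Y'\|/g. \tag{2.3}$$

If $Y$ has no eigenvalue in $(a,a+g)$ and $\Pi=\mathbf 1(Y>a)$, then

$$\|(I-\Pi)T\Pi\|\le\|[Y,T]\|/g. \tag{2.4}$$

The only deep result that we quote is the real version, due to Loring and Sørensen [17], of Lin's theorem [16].

THEOREM 2.4 (see [17]). *For every $\gamma>0$ there is $\delta>0$ with the following property. If $Y,\Theta$ are real symmetric matrices of the same arbitrary order, with $\|Y\|,\|\Theta\|\le1$ and $\|[Y,\Theta]\|\le\delta$, then there are commuting real symmetric matrices $Y',\Theta'$ with $\|Y-Y'\|,\|\Theta-\Theta'\|\le\gamma$.*

## 3. Reduction to weakly coupled blocks

In this section we replace the given blocks by subspaces that extend over about $2L$ of them and whose coupling is $O(\beta/L)$. The link between such subspaces and almost commuting matrices is due to Davidson [6], and the smoothing device below appears, for example, in [11].

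We do not claim the rate $1/L$ as new. Over $\mathbb C$ it corresponds to the optimal form of Lin's theorem proved by Kachkovskiy and Safarov [14], and versions with symmetries are studied by Herrera [12]. We derive the real statement that we need directly from Theorem 2.4. The first step removes the bound on $\|Y\|$.

LEMMA 3.1. *There is an absolute constant $\delta_0>0$ with the following property. If $Y,\Theta$ are real symmetric, $\|\Theta\|\le1$, and $\|[Y,\Theta]\|\le\delta_0$, then there are commuting real symmetric $Y',\Theta'$ with*

$$\|Y-Y'\|\le2,\qquad\|\Theta-\Theta'\|\le1/64.$$

*Proof.* Let $\varphi$ be the probability density proportional to $(\sin(t/8)/t)^4$. Its Fourier transform is real and even, and it vanishes outside $(-1/2,1/2)$. Put $\gamma=10^{-3}$. Choose $\delta_0$ no larger than the corresponding $\delta$ of Theorem 2.4, and such that $\delta_0\int|t|\varphi(t)\,dt\le\gamma$. Define

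$$\widetilde\Theta=\int_{\mathbb R}e^{itY}\Theta e^{-itY}\varphi(t)\,dt.$$

This matrix is real symmetric, and it satisfies $\|\widetilde\Theta\|\le1$, $\|[Y,\widetilde\Theta]\|\le\delta_0$, and $\|\widetilde\Theta-\Theta\|\le\gamma$. It does not couple eigenvectors of $Y$ whose eigenvalues differ by $1/2$ or more.

For $m\in\mathbb Z$, let $G_m=\mathbf 1(2m-1\le Y<2m+1)$. On the range of $G_m$, apply Theorem 2.4 to

$$Y_m=(Y-2mI)G_m,\qquad\Theta_m=G_m\widetilde\Theta G_m.$$

This gives commuting matrices $Y_m',\Theta_m'$. On the same space put

$$Q_m=\mathbf 1(Y_m'<0),\qquad G_m^+=\mathbf 1(Y_m\ge1/2),\qquad G_m^-=\mathbf 1(Y_m\le-1/2).$$

By (2.3),

$$\|G_m^+Q_m\|\le2\gamma,\qquad\|(G_m-Q_m)G_m^-\|\le2\gamma. \tag{3.1}$$

The matrix $\widetilde\Theta$ is block tridiagonal with respect to the $G_m$. Its subdiagonal blocks $O_m=G_{m+1}\widetilde\Theta G_m$ satisfy $O_m=G_{m+1}^-O_mG_m^+$. Therefore (3.1) shows that $O_m'=Q_{m+1}O_m(G_m-Q_m)$ is within $4\gamma$ of $O_m$. Set

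$$Y'=\sum_m\big((2m-1)Q_m+(2m+1)(G_m-Q_m)\big),\qquad \Theta'=\sum_m\big(\Theta_m'+O_m'+O_m'^T\big).$$

Each $\Theta_m'$ commutes with $Q_m$, and $O_m'$ acts within the eigenspace of $Y'$ for the eigenvalue $2m+1$. Hence $Y'$ and $\Theta'$ commute.

Both $Y$ and $Y'$ leave the range of $G_m$ invariant, and there both are within $1$ of $2mI$. Thus $\|Y-Y'\|\le2$. Finally, $\|\Theta-\Theta'\|\le\gamma+\gamma+8\gamma<1/64$. ∎

PROPOSITION 3.2. *There is an absolute constant $C_0$ with the following property. Let $T$ be symmetric block tridiagonal with coupling at most $\beta>0$, and let $L\ge1$ be an integer. Then there is an orthogonal decomposition $\mathbb R^n=\bigoplus_{i\ge0}H_i'$ such that*

(i) *$H_i'\subseteq\bigoplus_{(i-1)L<j<(i+1)L}H_j$;*

(ii) *$T$ is block tridiagonal with respect to the $H_i'$, with coupling at most $C_0\beta/L$.*

*In particular, a factorization of width $w$ for the new blocks has width $(w+2)L$ for the original ones.*

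*Proof.* Fix $i\ge0$. Let $\Theta=\operatorname{blkdiag}\{t_jI\}$, where $t_j=\min\{1,\max\{0,j/L-i\}\}$. By (2.1), Lemma 3.1 applies to $\Theta$ and $Y=\delta_0LT/(2\beta)$. The projector $\Pi'=\mathbf 1(\Theta'<1/2)$ commutes with $Y'$, so

$$\|[\Pi',T]\|\le8\beta/(\delta_0L). \tag{3.2}$$

We now modify $\Pi'$ so that it is exactly localized. Let $Q_-=\mathbf 1(\Theta\le1/4)$, $Q_+=\mathbf 1(\Theta\ge3/4)$, and $Q_0=I-Q_--Q_+$. Put $\Pi''=Q_-+Q_0\Pi'Q_0$. Then

$$(\Pi'-\Pi'')(I-Q_0)=\Pi'Q_+-(I-\Pi')Q_-,\qquad Q_0(\Pi'-\Pi'')Q_0=0.$$

By (2.3), each term on the right of the first identity has norm at most $1/16$. The two terms have orthogonal ranges and act on orthogonal subspaces, so their difference obeys the same bound. It follows that $\|\Pi'-\Pi''\|\le1/8$.

For $t\in[0,1]$, let $g(t)=\min\{1,4t,4-4t\}$. Let $f(t)=1-g(t)^2$ for $t\le1/2$, and $f(t)=0$ otherwise. Define

$$\widehat\Pi=f(\Theta)+g(\Theta)\Pi'g(\Theta).$$

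Since $f(\Theta)+g(\Theta)\Pi''g(\Theta)=\Pi''$, we have $\|\widehat\Pi-\Pi''\|\le1/8$, and hence $\|\widehat\Pi-\Pi'\|\le1/4$. Thus $\widehat\Pi$ has no eigenvalue in $(1/4,3/4)$. The functions $f$ and $g$ have Lipschitz constants at most $8$, so (2.1) and (3.2) give $\|[\widehat\Pi,T]\|\le C\beta/L$. By (2.4), the projector $\Pi_i=\mathbf 1(\widehat\Pi>1/2)$ satisfies

$$\|(I-\Pi_i)T\Pi_i\|\le C_0\beta/L. \tag{3.3}$$

Both $\widehat\Pi$ and $\Pi_i$ act as the identity on $H_j$ for $j\le iL$, and as zero for $j\ge(i+1)L$. Consequently the range of $\Pi_{i+1}$ contains the ranges of $\Pi_i$ and $T\Pi_i$. Put $\Pi_{-1}=0$, and let $H_i'$ be the range of $\Pi_i-\Pi_{i-1}$. Then (i) holds, $T$ is block tridiagonal for the new blocks, and (3.3) bounds the coupling. ∎

## 4. Separation of the positive and negative parts

Proposition 3.2 makes $T$ close to a block diagonal matrix $D$. This is not yet enough, because $\||T|-|D|\|$ cannot be bounded by an absolute constant times $\|T-D\|$ (see Kato [15]). We remove this obstacle by a banded orthogonal transformation.

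The transformation approximates the direct rotation of Davis and Kahan [7]. Its three-factor form is borrowed from the decomposition of lattice time evolutions by Haah, Hastings, Kothari, and Low [10]. The point of the following statement is that its constants do not depend on $\|D\|$.

PROPOSITION 4.1. *There is an absolute constant $\delta_1\in(0,1/8]$ with the following property. Let $T$ be symmetric block tridiagonal with coupling at most $\delta_1$. Suppose that its block diagonal part $D$ satisfies $|D|\succeq I$, and put $S=\operatorname{sgn}D$. Then for every integer $k\ge1$ there is a real orthogonal $U$ of bandwidth $10k$ such that $T'=U^TTU$ satisfies*

$$\|T'-D\|\le1/8,\qquad\big\||T'|-ST'\big\|\le C2^{-k}. \tag{4.1}$$

*Proof.* For complex matrices define the norms

$$\|Y\|_a=\max\big\{\||D|^{1/2}Y\|,\ \|Y|D|^{1/2}\|\big\}+\|[D,Y]\|,\qquad \|Y\|_b=\max\{\|DY\|,\|YD\|\}.$$

Both dominate $\|Y\|$. Both are unchanged by transposition and by multiplication by $S$. The product rule for commutators, the identity $DY_1Y_2=Y_1DY_2+[D,Y_1]Y_2$, and its transpose give

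$$\|Y_1Y_2\|_a\le\|Y_1\|_a\|Y_2\|_a,\qquad\|Y_1Y_2\|_b\le\|Y_1\|_a\|Y_2\|_a. \tag{4.2}$$

*Step* 1: *the direct rotation.* Let $V=V^T$ be complex with $\|V\|\le\delta\le1/2$. The absolute constant $\delta$ will be chosen sufficiently small. For real $t$, the resolvent $\mathcal R_t=(D-itI)^{-1}$ satisfies

$$\|\mathcal R_t\|\le(1+t^2)^{-1/2},\qquad\||D|^{1/2}\mathcal R_t\|\le(1+t^2)^{-1/4},\qquad\|D\mathcal R_t\|\le1. \tag{4.3}$$

Thus $D+V$ has no purely imaginary eigenvalue, and its matrix sign function is

$$\Sigma=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}(D+V-itI)^{-1}dt=S+\sum_{l\ge1}s_l(V),\qquad s_l(V)=\frac{(-1)^l}{\pi}\int_{\mathbb R}\mathcal R_t(V\mathcal R_t)^l\,dt.$$

We have $\Sigma^2=I$, $\Sigma^T=\Sigma$, and $[D,\Sigma]=-[V,\Sigma]$.

By (4.3), multiplying $s_l(V)$ by $|D|^{1/2}$ on either side gives a matrix of norm at most $C\delta^l$, for every $l\ge1$. For $l\ge2$, the same holds with $D$ in place of $|D|^{1/2}$. Hence $Y=\Sigma S-I$ satisfies

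$$\|Y\|_a\le C\delta,\qquad\|Y-s_1(V)S\|_b\le C\delta^2.$$

Take $\delta$ so small that $\|Y\|_a\le1/2$, and define $W(V)=(I+Y)^{1/2}$ by the binomial series. With $\Omega(V)=s_1(V)S/2$, which is linear in $V$, (4.2) gives

$$\|W(V)-I\|_a\le C\delta,\qquad\|W(V)-I-\Omega(V)\|_b\le C\delta^2. \tag{4.4}$$

Since $(\Sigma S)^T=S(\Sigma S)S=(\Sigma S)^{-1}$, the principal square root $W=W(V)$ satisfies $W^T=SWS=W^{-1}$. Therefore

$$W^TW=I,\qquad WSW^T=W^2S=\Sigma. \tag{4.5}$$

Differentiating the first identity at $V=0$ shows that $\Omega(V)^T=-\Omega(V)$.

*Step* 2: *a banded approximation.* Put $\delta_1=\delta/4$ and $E=T-D$. Let $E'$ be obtained from $E$ by deleting the blocks $E_j,E_j^T$ with $j\equiv0\pmod{4k}$. Define $E''$ in the same way for $j\equiv2k\pmod{4k}$, and let $E^\circ$ have both families deleted. All four matrices have norm at most $\delta/2$, and $E'-E^\circ+E''=E$. For complex $|z|\le2$ set

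$$U(z)=W(zE')\,W(zE^\circ)^T\,W(zE'').$$

The three factors are block diagonal for groups of at most $4k$, $2k$, and $4k$ consecutive blocks, respectively. Hence $U=U(1)$ is real orthogonal and has bandwidth $10k$.

Write each factor as $I$ plus a remainder and expand. The linear terms add up to $z\Omega(E)$, so (4.2) and (4.4) give

$$\|U(z)-I\|_a\le C\delta,\qquad\|U(z)-W(zE)\|_b\le C\delta^2\qquad(|z|\le2). \tag{4.6}$$

We claim that the Taylor coefficients of $U(z)$ and $W(zE)$ agree up to order $k$. The coefficient of $z^l$ in $W(zV)$ is a sum of integrals of products $M_0VM_1\cdots VM_l$, where the $M_p$ are block diagonal and independent of $V$. Thus, when the coefficient of $z^l$ in $U(z)$ is applied to a vector in $H_i$, only couplings with index $i-l\le j\le i+l-1$ enter.

For $l\le k$, at most one of these indices is a multiple of $2k$. On this range of indices, therefore, either $E'=E^\circ$ and $E''=E$, or $E''=E^\circ$ and $E'=E$. In both cases two adjacent factors cancel by (4.5), and $W(zE)$ remains. This proves the claim. The Schwarz lemma and (4.6) now give

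$$\|U-W(E)\|_b\le C2^{-k}. \tag{4.7}$$

*Step* 3: *the estimates* (4.1). We have $T'-D=U^T([D,U]+EU)$. By (4.6), its norm is at most $C\delta$, which is at most $1/8$ for small $\delta$.

Let $\Sigma=\operatorname{sgn}T$ and $X=U-W(E)$. By (4.5), $W(E)^T\Sigma=SW(E)^T$, so

$$|T'|-ST'=(U^T\Sigma-SU^T)TU=(X^TT\Sigma-SX^TT)U.$$

The norm of this matrix is at most $2\|TX\|\le2(1+\|E\|)\|X\|_b$. Now apply (4.7). ∎

## 5. Banded absolute values and their distance from $|T|$

Two elimination lemmas turn the preceding estimates into exact factorizations. The first allows arbitrarily small pivots. It is a block analogue of the one-step look-ahead of Bunch [5]: the small eigenvalues of each block pivot are grouped with the large eigenvalues of the next one.

LEMMA 5.1. *Let $T$ be nonsingular, symmetric, and block tridiagonal. Let $D=\operatorname{blkdiag}\{D_j\}$ be symmetric with $\|T-D\|\le\gamma$, where $\gamma>0$. Then $T$ has a factorization of width $2$ with $FF^T\preceq|D|+9\gamma I$.*

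*Proof.* Suppose first that all the block pivots

$$Z_1=T_{11},\qquad Z_{j+1}=T_{j+1,j+1}-E_jZ_j^{-1}E_j^T \tag{5.1}$$

are nonsingular. Let $\Pi_j'=\mathbf 1(|Z_j|\le\gamma)$ for $j<N$, and let $\Pi_N'=0$. Put

$$\Pi_j''=I-\Pi_j',\qquad Z_j'=Z_j\Pi_j',\qquad Z_j''=Z_j\Pi_j'',\qquad G_j=E_jZ_j^{-1}\Pi_j''E_j^T.$$

The matrices $E_j$, $Z_j'$, and $G_j$ have norm at most $\gamma$. On $H_{j-1}\oplus H_j\oplus H_{j+1}$ define

$$K_j=\begin{bmatrix}Z_{j-1}'&\Pi_{j-1}'E_{j-1}^T&0\\E_{j-1}\Pi_{j-1}'&T_{jj}-G_{j-1}-Z_j'&\Pi_j''E_j^T\\0&E_j\Pi_j''&G_j\end{bmatrix},\qquad j=1,\dots,N,$$

where terms involving $H_0$ or $H_{N+1}$ are omitted. Then $\sum_jK_j=T$.

By (5.1), the central block equals $Z_j''+E_{j-1}Z_{j-1}^{-1}\Pi_{j-1}'E_{j-1}^T$. Hence

$$K_j=\begin{bmatrix}Z_{j-1}\\E_{j-1}\\0\end{bmatrix}Z_{j-1}^{-1}\Pi_{j-1}'\begin{bmatrix}Z_{j-1}\\E_{j-1}\\0\end{bmatrix}^T+\begin{bmatrix}0\\Z_j\\E_j\end{bmatrix}Z_j^{-1}\Pi_j''\begin{bmatrix}0\\Z_j\\E_j\end{bmatrix}^T.$$

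Thus $\operatorname{rank}K_j\le\operatorname{rank}\Pi_{j-1}'+\operatorname{rank}\Pi_j''$, and these bounds add up to $n$.

The central block of $K_j-D_j$ has norm at most $3\gamma$, and its other blocks have norm at most $\gamma$. Adding these bounds along block rows gives

$$\pm(K_j-D_j)\preceq\gamma\operatorname{blkdiag}\{2I,5I,2I\}. \tag{5.2}$$

If some pivot is singular, apply the construction to $T+tI$ and $D+tI$. This is possible for all but finitely many $t$. By (5.2), the resulting $K_j$ converge along a sequence $t\to0$. Ranks cannot increase in the limit, so the limits have all the properties above.

Finally, apply Lemma 2.1 with $N_j$ equal to $|D_j|$ plus the right-hand side of (5.2). ∎

The second lemma treats well-separated pivots and is more accurate.

LEMMA 5.2. *Let $T$ be symmetric block tridiagonal, and let $D$ be symmetric block diagonal with $|D|\succeq I$. Put $S=\operatorname{sgn}D$. If $\|T-D\|\le1/8$ and $\||T|-ST\|\le\eta$, then $T$ has a factorization of width $1$ with $FF^T\preceq|T|+7\eta I$.*

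*Proof.* The block tridiagonal matrix $T^0=(T+STS)/2$ commutes with $S$, and $\|T^0-D\|\le1/8$. Taking the skew-symmetric and the symmetric part of $|T|-ST$, we obtain

$$\|T-T^0\|\le\eta,\qquad\|ST^0-|T|\|\le\eta. \tag{5.3}$$

Let $Z_j$ be given by (5.1), and put $G_j=E_jZ_j^{-1}E_j^T$. A superscript $0$ marks the same quantities for $T^0$. By induction, $\|Z_j-D_j\|\le1/4$. Thus the pivots are nonsingular and $\|E_jZ_j^{-1}\|\le1/4$. The same holds for $T^0$. The identity

$$G_j-G_j^0=(E_j-E_j^0)Z_j^{-1}E_j^T+E_j^0(Z_j^0)^{-1}(Z_j^0-Z_j)Z_j^{-1}E_j^T+E_j^0(Z_j^0)^{-1}(E_j-E_j^0)^T$$

gives $\|G_j-G_j^0\|\le\eta/2+\|Z_j-Z_j^0\|/16$. A second induction yields $\|Z_j-Z_j^0\|\le2\eta$ and $\|G_j-G_j^0\|\le\eta$.

On $H_j\oplus H_{j+1}$ put

$$K_j=\begin{bmatrix}Z_j&E_j^T\\E_j&G_j\end{bmatrix}\quad(j<N),\qquad K_N=Z_N.$$

Then $\sum_jK_j=T$, $\operatorname{rank}K_j=\dim H_j$, and $\|K_j-K_j^0\|\le3\eta$.

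Each $K_j^0$ commutes with $S$. Moreover $SK_j^0\succeq0$, since these matrices are the terms of the block Cholesky decomposition of $ST^0\succ0$. Hence $\pm K_j^0\preceq SK_j^0$. Lemma 2.1, with $N_j=SK_j^0+3\eta I$ on $H_j\oplus H_{j+1}$, gives $FF^T\preceq ST^0+6\eta I$. Now use (5.3). ∎

We can now prove the main result.

THEOREM 5.3. *There are absolute constants $C,c>0$ with the following property. Let $T$ be real symmetric and block tridiagonal, with coupling at most $\beta$ and $|T|\succeq\mu I$, where $0<\mu\le\beta$. For every integer $r\ge84$ there is a factorization $T=FJF^T$ of width $r$ such that $P=FF^T$ and*

$$\eta=\frac{C\beta}{r}\exp\Big(-\frac{c\,r\mu}{\beta}\Big)$$

*satisfy the following:*

(i) *$P$ is positive definite, it has bandwidth $r$, and all eigenvalues of $P^{-1}T$ are $\pm1$;*

(ii) *$\|P-|T|\|\le\eta$;*

(iii) *$(1+\eta/\mu)^{-1}|T|\preceq P\preceq(1+\eta/\mu)|T|$.*

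*If $\beta\ge\|T\|$, the same holds for every $r\ge2$.*

*Proof.* Item (i) holds for every factorization of width $r$. By Lemma 2.2, it suffices to find one with $P\preceq|T|+\eta I$.

*Step* 1: *the bound $C\beta/r$.* Let $L=\lfloor r/84\rfloor$, and pass to the blocks of Proposition 3.2. Rescale $T$ so that $C_0\beta/L=\delta_1$. Write $T=D_0+E$, where $D_0$ is the new block diagonal part, so that $\|E\|\le1$. Let $S=\operatorname{sgn}D_0$, with the convention $\operatorname{sgn}0=1$, and set

$$D=D_0+S,\qquad\widehat T=T+S=D+E.$$

Then $|D|=|D_0|+I$. Proposition 4.1, applied to $\widehat T$ with $k=1$, gives an orthogonal $U$ of bandwidth $10$ such that

$$\|U^T\widehat TU-D\|\le1/8,\qquad\big\|U^T|\widehat T|U-|D|\big\|\le C. \tag{5.4}$$

To compare $|\widehat T|$ with $|T|$, we use the representation

$$|x|=\frac2\pi\int_0^\infty\big(1-t\operatorname{Im}(x-it)^{-1}\big)\,dt.$$

For symmetric $Y$ put

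$$\Phi_t(Y)=(Y-itI)^{-1}-(Y+S-itI)^{-1}=(Y+S-itI)^{-1}S(Y-itI)^{-1}.$$

The first expression shows that $\|\Phi_t(T)-\Phi_t(D_0)\|\le4/t$. The second, with the resolvent identity, bounds the same norm by $2\|E\|/t^3$. Therefore

$$\big\|(|\widehat T|-|T|)-(|D|-|D_0|)\big\|\le\frac2\pi\int_0^\infty\min\{4,2t^{-2}\}\,dt,$$

and so $\||\widehat T|-|T|\|\le C$. By (5.4), the matrix $T'=U^TTU$ satisfies

$$\|T'-D\|\le9/8,\qquad\big\||T'|-|D|\big\|\le C.$$

This matrix has bandwidth $21$, so it is block tridiagonal for groups of $21$ consecutive blocks. Lemma 5.1 gives $T'=F'JF'^T$ with

$$F'F'^T\preceq|D|+11I\preceq|T'|+CI.$$

In the ungrouped blocks $H_i'$, this factorization has width $62$. Thus $F=UF'$ gives a factorization of $T$ of width $82$, with $FF^T\preceq|T|+CI$. In the original blocks its width is at most $84L\le r$. Undoing the scaling, we obtain

$$P\preceq|T|+\frac{C\beta}{r}I. \tag{5.5}$$

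*Step* 2: *the exponential factor.* Now apply Proposition 3.2 with $L=\lceil2C_0\beta/(\delta_1\mu)\rceil$. Since $\mu\le\beta$, we have $L\le C_1\beta/\mu$ for an absolute constant $C_1$.

Rescale so that $\mu=2$. The new coupling is at most $\delta_1$. The new block diagonal part $D$ is within $2\delta_1\le1$ of $T$, so $|D|\succeq I$. For any $k\ge1$, Proposition 4.1 gives a matrix $T'=U^TTU$ of bandwidth $21k$ that satisfies (4.1).

Apply Lemma 5.2 to $T'$, for groups of $21k$ blocks, and multiply the resulting factor by $U$. We obtain a factorization of $T$ of width $62k$ in the new blocks, hence of width $64kL$ in the original ones. After the scaling is undone, it satisfies

$$P\preceq|T|+C\mu2^{-k}I. \tag{5.6}$$

Put $x=r\mu/\beta$. If $x<64C_1$, then (5.5) already has the required form. Otherwise take $k=\lfloor x/(64C_1)\rfloor\ge1$, so that $64kL\le r$. Then

$$\mu2^{-k}\le\frac{2\beta}{r}\,x\,2^{-x/(64C_1)}\le\frac{C\beta}{r}e^{-cx},$$

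and (5.6) has the required form.

Finally, let $\beta\ge\|T\|$ and $2\le r<84$. Lemma 5.1 with $D=0$ gives $P\preceq9\beta I$, which suffices after enlarging $C$. ∎

The theorem can also be read as a statement on approximation with exact ranks. The matrices $(P\pm T)/2$ are positive semidefinite and banded, and their difference is $T$. Their ranks are the numbers of positive and negative eigenvalues of $T$, and they are within $\eta/2$ of the positive and negative parts of $T$. The bound $C\beta/r$ holds however close $T$ is to being singular.

### 5.1. Sharpness of the bound

The next result shows that dropping the constraint (1.3) would improve only the constants in Theorem 5.3. It is a matrix form of the classical obstruction to approximating $|x|$ by polynomials.

PROPOSITION 5.4. *For all $\beta,\mu>0$ and every integer $r\ge1$, there is a symmetric tridiagonal $T$, with off-diagonal entries $\beta$ and $|T|\succeq\mu I$, such that every matrix $Q$ of bandwidth $r$ satisfies*

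$$\|Q-|T|\|\ge\frac{\beta}{30r}\,e^{-3r\mu/\beta}.$$

*Proof.* Let $T$ have the diagonal entries $(-1)^j\mu$, for $-N\le j\le N$. Its diagonal and off-diagonal parts anticommute. Hence $T^2=\mu^2I+\beta^2\Delta^2$, where $\Delta$ is the adjacency matrix of the path, and $|T|\succeq\mu I$.

As $N\to\infty$, these uniformly bounded matrices converge strongly on $\ell^2(\mathbb Z)$. Thus $|T|$ converges entrywise to the Laurent matrix with symbol

$$(\mu^2+4\beta^2\cos^2\theta)^{1/2}=\beta\rho^{-1/2}|1+\rho e^{2i\theta}|,$$

where $\rho\in(0,1)$ is defined by $\rho^{-1/2}-\rho^{1/2}=\mu/\beta$. Note that $\rho\ge e^{-\mu/\beta}$.

The entry of this Laurent matrix at distance $2l$ from the diagonal is $\beta\rho^{-1/2}(-1)^lg_l$. For $l\ge1$, contracting the contour onto the cut $[0,\rho]$ gives

$$g_l=\frac1{2\pi i}\oint_{|w|=1}(1-\rho w)^{1/2}(1-\rho/w)^{1/2}w^{l-1}\,dw=-\frac{\rho^l}{\pi}\int_0^1\sqrt{(1-\rho^2y)(1-y)}\;y^{l-3/2}\,dy.$$

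The last integrand is at least $(1-y)y^{l-1}$, so $-g_l\ge\rho^l/(\pi l(l+1))$.

Consider the $r\times r$ submatrix with rows $2p$, $-r<p\le0$, and columns $2q$, $r\le q<2r$. There $Q$ vanishes, and $r\le q-p\le3r-2$. After sign changes of rows and columns, all its limiting entries are at least $\beta\rho^{3r}/(9\pi r^2)$. Its norm is therefore at least $\beta\rho^{3r}/(9\pi r)$ in the limit. Since $9\pi<30$, the claim holds for large $N$. ∎

Polynomial approximation works for every sparsity pattern. For a periodic tridiagonal $T$, it gives matrices within $C\|T\|/r$ of $|T|$ whose entries vanish at cyclic distance greater than $r$. Theorem 5.3 has no such extension.

PROPOSITION 5.5. *Let $r\ge1$, let $n\ge7r$ be a multiple of $4$, and let $\Delta$ be the adjacency matrix of the cycle of length $n$. For all sufficiently small $\mu>0$, every absolute value $P$ of $T=\Delta+\mu I$ whose entries vanish at cyclic distance greater than $r$ satisfies*

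$$\|P\|>\frac{n}{5r^2}.$$

*Proof.* Suppose not. Then, along a sequence $\mu\to0$, such matrices converge to a matrix $P_0$ with $\|P_0\|\le n/(5r^2)$ and $P_0\succeq\pm\Delta$. By (1.3), $P(\mu T^{-1})P=\mu T$. Since $\mu T^{-1}$ tends to the orthogonal projector onto $\ker\Delta$, the matrix $P_0$ vanishes on $\ker\Delta$.

Averaging over cyclic shifts preserves all these properties, so we may assume that $P_0$ is circulant. Its eigenvalues are the values of a real trigonometric polynomial $p$ of degree at most $r$ at the multiples of $\omega=2\pi/n$. At these points $p(\theta)\ge2|\cos\theta|$, and $p(\pi/2)=0$.

Bernstein's inequality gives $\|p\|_\infty\le\|P_0\|+(r\omega/2)\|p\|_\infty$. As $r\omega\le1$, it follows that $\|p\|_\infty\le2\|P_0\|$. Consequently,

$$4\sin\omega\le p(\tfrac\pi2+\omega)-2p(\tfrac\pi2)+p(\tfrac\pi2-\omega)\le\omega^2\|p''\|_\infty\le2\omega^2r^2\|P_0\|.$$

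Since $\sin\omega\ge2\omega/\pi$, we obtain $\|P_0\|\ge2n/(\pi^2r^2)>n/(5r^2)$, a contradiction. ∎

## 6. Relation with the AINV$\mathcal K$ class

Suppose that the Lanczos process, or its block version with block size $m$, has produced a matrix $R_h$ with $d$ orthonormal columns. Then $T_h=R_h^TAR_h$ is block tridiagonal, and $AR_h-R_hT_h$ has rank at most $m$. For an absolute value $P$ of $T_h$, define

$$M(P)=I-R_hR_h^T+R_hP^{-1}R_h^T.$$

When $m=1$ and $P$ is given by (1.2), this is the member $M_h(0,I_h)$ of the class in [1].

COROLLARY 6.1. *Let $T_h$ be nonsingular, let $\kappa=\kappa(T_h)$, and let $r\ge2$ be an integer. Put $\tau=1+C(\kappa/r)e^{-cr/\kappa}$, with the constants of Theorem 5.3. Then $T_h$ has an absolute value $P$ of bandwidth $r$ such that*

(i) *$M(P)$ is positive definite, and $M(P)A$ has at least $d-2m$ eigenvalues equal to $\pm1$;*

(ii) *$\kappa(P)\le\tau^2\kappa$;*

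(iii) *for every symmetric $\widetilde A$, the ordered eigenvalues satisfy $\lambda_i(M(P)\widetilde A)=\theta_i\,\lambda_i(M(|T_h|)\widetilde A)$ with $\tau^{-1}\le\theta_i\le\tau$.*

*Proof.* Apply Theorem 5.3 with $\beta=\|T_h\|$ and $\mu=\|T_h^{-1}\|^{-1}$. Its item (iii) gives $\tau^{-1}|T_h|\preceq P\preceq\tau|T_h|$, and hence (ii). It also gives

$$\tau^{-1}M(|T_h|)\preceq M(P)\preceq\tau M(|T_h|).$$

This proves positive definiteness, and (iii) follows from the Courant–Fischer theorem.

In each of the two eigenspaces of $P^{-1}T_h$, the vectors $y$ with $AR_hy=R_hT_hy$ form a subspace of codimension at most $m$. For these vectors, $M(P)AR_hy=R_hP^{-1}T_hy=\pm R_hy$. This proves (i). ∎

For $m=1$, item (i) is the clustering property of [1, Theorem 5.1(ii)] with unit weights. Items (ii) and (iii) are what the wider band adds. With $r$ proportional to $\kappa$, the squaring of the condition number in Example 2.3 disappears. Moreover, on any later symmetric matrix $\widetilde A$ of a sequence of systems, the preconditioned eigenvalues are within a fixed factor of those obtained from the dense matrix $|T_h|$.

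The factor $F$ has at most $(r+1)md$ nonzero entries. This is a saving only when the number of blocks is large compared with $r$. For the short Lanczos runs used in [1], where $h$ is about $7$, one can compute $|T_h|$ directly.

## 7. Conclusions

For a nonsingular real symmetric block tridiagonal matrix, exact clustering at $\pm1$ is compatible with banded approximation of the spectral absolute value at the best worst-case rate. The error is at most $C(\beta/r)e^{-cr\mu/\beta}$ for $r\ge84$ and $0<\mu\le\beta$, uniformly in the order and the block sizes. Only the constants can be improved, and the statement fails for periodic tridiagonal matrices.

The one nonconstructive ingredient is Theorem 2.4. Once the subspaces of Proposition 3.2 are available, all remaining steps are explicit operations on a limited number of neighboring blocks. An efficient computation of these subspaces, with moderate constants, would turn the theorem into an algorithm.
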